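\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title[Screening and fluctuations in quenched growth]{Perfect Screening and
Gaussian Fluctuations in Quenched Growth of Normal Matrices for Most Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Freeze the $N$ eigenvalues of a normal random matrix and add $M$ more,
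sampled as a Coulomb gas in the field of the frozen ones. Alekseev showed
that the new points approach harmonic measure when $\log N\ll M\ll N$, and
left their fluctuations open. For a regular analytic droplet, we determine
the fluctuations of their polynomial moments for all $M=o(N)$ outside a set
of polylogarithmically many batch sizes. The conditional mean of the batch
cancels the fluctuation of the frozen spectrum, up to a deterministic shift.
Around this mean, the batch has the Gaussian fluctuations of the equilibrium
ensemble. One batch therefore replaces the moment fluctuations of the
spectrum by an independent copy, and its own $j$th Faber moment has limiting
variance $2j$, twice the CUE value. For every $M\le\sqrt N\log^2N$, we also
show that, with high probability, all arc counts of the projected batch are
within $O(\log^8N)$ of their harmonic-measure values.
\end{abstract}

\maketitle

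\section{Introduction}

The spectrum of a large normal random matrix is a planar Coulomb gas that
occupies a compact droplet. Its polynomial moments determine the electric
field outside the droplet. They fluctuate by amounts of order one, and for a
regular droplet these fluctuations are Gaussian \cite{RV,AHM}. They can be
viewed as small random displacements of the boundary.

In \emph{quenched growth}, introduced by Alekseev \cite{Alekseev}, a spectrum
$Y$ of $N$ points is held fixed and a batch $Z$ of $M$ points is added in its
field. For a regular analytic droplet and $\log N\ll M\ll N$, the batch
spreads over the boundary according to harmonic measure
\cite[Theorem~3.1]{Alekseev}. This is the deterministic law of Laplacian
growth. To understand the model as a random growth process, one must also
know what the batch does to the boundary fluctuations already present.

We show that it removes them and creates new ones. Let $\mathcal Y$ and
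$\mathcal Z$ denote the centered polynomial moments of the old and the new
points. For a regular analytic droplet and $M=o(N)$, outside a set of
polylogarithmically many values of $M$, we prove that
\[
 \E[\mathcal Z\mid Y]+\mathcal Y\longrightarrow0,
 \qquad
 (\mathcal Y,\ \mathcal Y+\mathcal Z)\Longrightarrow(\xi,\xi'),
\]
where $\xi$ and $\xi'$ are independent copies of the equilibrium Gaussian
field. The first limit is perfect screening. The second says that the
moments of the enlarged spectrum have forgotten those of the old one,
although no old point has moved. A batch whose size is a power of $\log N$
can already have this effect.

This addresses questions left open in \cite{Alekseev}. There, the conditional
mean of a polynomial moment is expressed through the fluctuation of $Y$ and a
remainder $\mathcal R_p(Y)$, for which no bound was available. We show that
the remainder is asymptotically deterministic. The same paper asks for a
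fluctuation law that controls both the conditional mean and the variation at
fixed $Y$. We obtain it for polynomial moments, where the two parts contribute
equally. It also asks whether the projected angles are hyperuniform. We bound
their number variance by a power of $\log N$ for all $M\le\sqrt N\log^2N$.
We do not identify the limit law of the projected angles themselves.

The difficulty is the roughness of the frozen field. For $M\ll\sqrt N$, the
batch probes the weight $|\prod_i(z-y_i)|^2e^{-2NQ(z)}$ inside the droplet.
Bourgade, Dubach, Hartung, and Keles proved that this weight, normalized by
its mean, converges to Gaussian multiplicative chaos, a singular measure
\cite{BDHK}. Strong Szeg\H{o} theorems for regular weights, such as Johansson's
theorem on a Jordan curve \cite{Johansson}, do not apply to it. On the circle,
Chhaibi and Najnudel described the orthogonal polynomials of multiplicative
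chaos through their recurrence coefficients \cite{CN}, but no such recurrence
is available in the plane. Our proof constructs a Szeg\H{o} function for the
rough weight. After multiplication by the frozen characteristic polynomial,
its modulus near a boundary point depends only on the frozen points nearby.
Screening then becomes a law of large numbers along the boundary.

Several tools come from earlier work. We use the equilibrium asymptotics of
Hedenmalm and Wennman \cite{HW}, the formula of Akemann and Vernizzi for
products of characteristic polynomials \cite{AV}, and a covariance inequality
of Poinas, Delyon, and Lavancier \cite{PDL}. The exterior form of the kernel
that we prove for the frozen weight is known for the equilibrium weight from
Ameur and Cronvall \cite{AC}. Localizing a Christoffel function with a peak
polynomial is a classical device (see \cite{MNT} for the local theory on the
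circle), as is deducing discrepancy estimates from two-sided bounds on a
potential \cite{AB}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results}
states the theorems. Section~\ref{sec:rigidity} proves the bound on arc counts.
Section~\ref{sec:proof} proves screening and the fluctuation law.
Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{app:gauss} derives Gaussian moments from the exterior form of
the kernel.

\section{The normal-matrix ensemble and its quenched growth}\label{sec:model}

Put $dA=\pi^{-1}dx\,dy$. For a finite configuration $Z$, let $V(Z)$ be its
Vandermonde determinant, and write
\[
 q_Z(w)=\prod_{z\in Z}(w-z),\qquad Z(f)=\sum_{z\in Z}f(z).
\]
Let $\nu$ be an absolutely continuous measure with enough finite moments.
Its \emph{$M$-point ensemble} has law proportional to
$|V(Z)|^2d\nu^{\otimes M}$. We denote its monic orthogonal polynomials by
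$\pi_k$, their squared norms by $h_k^\nu$, and the orthonormal polynomials by
$P_k=\pi_k/\sqrt{h_k^\nu}$. The ensemble is determinantal with kernel
$K_M^\nu$, where
\begin{equation}\label{eq:extremal}
 K^\nu_k(w,w')=\sum_{i<k}P_i(w)\overline{P_i(w')},\qquad
 K^\nu_k(w,w)=\max_{\deg P<k}\frac{|P(w)|^2}{\|P\|^2_{L^2(\nu)}}.
\end{equation}

Throughout, $N$ is large. Constants $C,c>0$ may depend on the potential and
on a fixed polynomial or moment under consideration. They do not depend on
$N$, $M$, $Y$, or the parameter $\eps$ introduced below. For a complex random
variable, $\Var X=\E|X-\E X|^2$.

\subsection{The droplet and the equilibrium polynomials}
Let $d\lambda_N=e^{-2NQ}dA$. As in \cite{Alekseev}, we assume that $Q$ is
$1$-admissible in the sense of \cite{HW}. That is, $Q\in C^2(\CC)$,
$\liminf_{z\to\infty}Q(z)/\log|z|>1$, and $Q$ is real analytic and strictly
subharmonic near the droplet $D$. The droplet is bounded by a smooth Jordan
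curve and equals the coincidence set of the obstacle problem. We call such a
droplet \emph{regular analytic}. For $\nu=\lambda_N$ we write $p_n$, $h_n$,
$\phi_n$, $K_n$ in place of $\pi_n$, $h_n^\nu$, $P_n$, $K_n^\nu$, and
$\|\cdot\|$ for the norm.

At filling $t$, let $D_t$ be the droplet and $\widehat Q_t\le Q$ the obstacle
solution, so that $D_t=\{\widehat Q_t=Q\}$. Let $\varphi_t(z)=z/r_t+O(1)$,
$r_t>0$, map the exterior of $D_t$ conformally onto the exterior of the unit
disk. We write $D$, $\varphi$, $r$ when $t=1$. If $\mu$ is the equilibrium
probability measure and $U(z)=\int\log|z-w|\,d\mu(w)$, then
$\widehat Q_1=U+\gamma$ for a constant $\gamma$.

We use the following results of \cite[Theorems~1.3, 1.5, 3.2 and
Section~2]{HW}; see also \cite[Section~4 and Appendix~A]{Alekseev}. They hold
uniformly for $|t-1|\le t_0$, where $t_0>0$ is small and fixed.
\begin{enumerate}
\item[(E1)] The curves $\partial D_t$ are analytic, vary smoothly, and move
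outward at a speed bounded above and below. With $d=\dist(z,D_t)$, one has
$Q-\widehat Q_t\asymp d^2$ for $d\le1$, and
$Q-\widehat Q_t\ge c\log(2+|z|)$ for $d\ge1$.
\item[(E2)] If $f$ is a polynomial of degree at most $Nt$, then
$|f|^2\le CN\|f\|^2e^{2N\widehat Q_t}$ on $\CC$.
\item[(E3)] For $t=n/N$, outside $D_t$,
\[
 \phi_n=N^{1/4}\sqrt{\varphi_t'}\,\mathcal B_t\,e^{N\mathcal F_t}
 \bigl(1+O(N^{-1})\bigr),\qquad
 \operatorname{Re}\mathcal F_t=\widehat Q_t,\qquad
 \partial_t\mathcal F_t=\log\varphi_t.
\]
The holomorphic factor $\mathcal B_t$ is smooth in $t$, and its modulus is
bounded above and below.
\item[(E4)] For $t=n/N$, the measure $|\phi_n|^2d\lambda_N$ gives mass
$O(N^{-B})$, for every fixed $B$, to the points of $D_t$ at distance at least
$N^{-1/2}\log N$ from $\partial D_t$.
\end{enumerate}
The last statement follows from the $L^2$ expansion to arbitrary order, whose
terms have Gaussian decay on the scale $N^{-1/2}$ away from $\partial D_t$.

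We record three consequences. By (E1) and (E2), if $\deg f\le Nt$, $0<s\le1$,
and $m$ is fixed, then
\begin{equation}\label{eq:confine}
 \int_{\dist(z,D_t)\ge s}(1+|z|)^m|f|^2d\lambda_N\le CNe^{-cNs^2}\|f\|^2.
\end{equation}
Evaluating (E3) at infinity gives
\begin{equation}\label{eq:norms}
 h_N\asymp N^{-1/2}e^{-2N\gamma},\qquad h_{n+1}/h_n=r_{n/N}^2+O(N^{-1}).
\end{equation}
Finally, fix $R$ so that $D_t\subset\{|w|<R-1\}$ and $|\varphi_t|\ge2$ on
$\{|w|\ge R\}$. For $|w|\ge R$ and $|n/N-1|\le t_0/2$,
\begin{equation}\label{eq:ratio}
 \frac{\phi_{n+1}(w)}{\phi_n(w)}=\varphi_{n/N}(w)\bigl(1+O(N^{-1})\bigr),
 \qquad K_{n+1}(w,w)\le C|\phi_n(w)|^2.
\end{equation}
The first formula follows from (E3) and holds down to degree
$\lceil(1-t_0)N\rceil$. Summing a geometric series gives the second, since by
(E2) the lower degrees make an exponentially smaller contribution.

\subsection{The quenched batch and its moments}
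The frozen spectrum $Y$ is the $N$-point ensemble of $\lambda_N$. Given $Y$,
the batch $Z$ is the $M$-point ensemble of
\begin{equation}\label{eq:weight}
 d\nu_Y=e^{2N\gamma}|q_Y|^2d\lambda_N=e^{X_Y-2N(Q-\widehat Q_1)}dA,
 \qquad X_Y=\log|q_Y|^2-2NU.
\end{equation}
The constant factor does not affect the law. We write $\|\cdot\|_Y$, $h_k^Y$,
$K_k^Y$ for the objects attached to $\nu_Y$, and always assume
$1\le M\le t_0N/2$.

By \eqref{eq:extremal}, the conditional intensity of $Z$ is at most
$K_{N+M}(z,z)d\lambda_N$. H\"older's inequality and \eqref{eq:confine} thus
give, for each polynomial $p$,
\begin{equation}\label{eq:crude}
 \E|Y(p)|^4\le CN^4,\qquad \E\bigl[|Z(p)|^4\mid Y\bigr]\le CN^4.
\end{equation}
The remainder of \cite[Proposition~5.2]{Alekseev} is
\begin{equation}\label{eq:remainder}
 \mathcal R_p(Y)=Y(p)+\E[Z(p)\mid Y]-\int p(z)K_{N+M}(z,z)\,d\lambda_N(z).
\end{equation}
It compares the conditional mean moment of $Y\cup Z$ with its equilibrium
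value at rank $N+M$.

The natural basis is given by the Faber polynomials $F_j$ of $D$. We recall
their properties from \cite{Pommerenke}. For large $w$,
\begin{equation}\label{eq:faber}
 \log\frac{w-z}{r\varphi(w)}=-\sum_{j\ge1}\frac{F_j(z)}{j\varphi(w)^j}.
\end{equation}
Since $\partial D$ is analytic, there is $\vartheta<1$ such that
$|F_j-\varphi^j|\le C\vartheta^j$ outside $D$. The Grunsky coefficients are
defined by
\[
 \log\frac{r(\varphi(w)-\varphi(w'))}{w-w'}
 =\sum_{j,k\ge1}c_{jk}\,\varphi(w)^{-j}\varphi(w')^{-k}.
\]
The symmetric matrix $(\sqrt{jk}\,c_{jk})$ is a contraction. Hence there is a
centered, jointly Gaussian complex sequence $\xi=(\xi_j)_{j\ge1}$ with
\begin{equation}\label{eq:xi}
 \E\,\xi_j\overline{\xi_k}=j\,\delta_{jk},\qquad \E\,\xi_j\xi_k=jk\,c_{jk}.
\end{equation}
For a disk, $c_{jk}=0$, and $\xi$ is the limit of the traces of powers in the
circular unitary ensemble (CUE) \cite{DS}.

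\subsection{Characteristic polynomials}
The next two statements will be applied to both $Y$ and $Z$.

\begin{lemma}[Positive and negative moments]\label{lem:identities}
Let $Z$ be the $M$-point ensemble of $\nu$. For two $m$-tuples $\mathbf w$,
$\mathbf w'$ of distinct points,
\begin{equation}\label{eq:products}
 \E\prod_{i=1}^mq_Z(w_i)\overline{q_Z(w_i')}
 =\Bigl(\prod_{k=M}^{M+m-1}h_k^\nu\Bigr)
 \frac{\det[K^\nu_{M+m}(w_i,w_j')]}{V(\mathbf w)\overline{V(\mathbf w')}}.
\end{equation}
For every $w\in\CC$ and $s>0$,
\begin{equation}\label{eq:negative}
 \E\bigl[|q_Z(w)|^{-2};\ \dist(w,Z)\ge s\bigr]
 \le\frac1{s^2h^\nu_{M-1}K^\nu_M(w,w)}.
\end{equation}
\end{lemma}
\begin{proof}
Formula \eqref{eq:products} is proved in \cite{AV}. On $Z$, the function
$1/(w-z)$ agrees with $(q_Z(w)-q_Z(z))/(q_Z(w)(w-z))$. This is a polynomial
in $z$ of degree $M-1$ with leading coefficient $1/q_Z(w)$. Therefore
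\[
 \frac{V(Z)}{q_Z(w)}
 =\det\Bigl[\pi_0(z),\ldots,\pi_{M-2}(z),\frac{P(z)}{P(w)(w-z)}\Bigr]_{z\in Z}
\]
for $P=1$. The same holds whenever $\deg P<M$ and $P(w)\ne0$, because the
last column changes by a polynomial of degree at most $M-2$. Integrate the
squared modulus over $\{|z-w|\ge s\}^M$. Andr\'eief's identity and Hadamard's
inequality bound the result by
$M!\,h_0^\nu\cdots h^\nu_{M-2}\|P\|_{L^2(\nu)}^2/(s^2|P(w)|^2)$.
Divide by the partition function $M!\,h^\nu_0\cdots h^\nu_{M-1}$ and optimize
over $P$.
\end{proof}

We say that a family of pairs $(\nu,M)$ has \emph{Szeg\H{o} form with error
$O(\eps)$} if $\pi_M$ has no zeros in $\{|w|\ge R\}$ and, for each fixed
$m\ge1$,
\begin{equation}\label{eq:szego}
 \frac{h^\nu_{M+m}}{h^\nu_M}=r^{2m}+O(\eps),\qquad
 \frac{K^\nu_{M+m}(w,w')}{P_M(w)\overline{P_M(w')}}
 =\frac{\bigl(\varphi(w)\overline{\varphi(w')}\bigr)^m}
 {\varphi(w)\overline{\varphi(w')}-1}+O(\eps),
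\end{equation}
uniformly for $R\le|w|,|w'|\le R+m$. Error $o(1)$ is defined in the same way.

\begin{proposition}[Gaussian moments]\label{prop:gauss}
There are constants $\beta_j$, depending only on $D$, with the following
property. Suppose $(\nu,M)$ has Szeg\H{o} form with error $O(\eps)$, let $Z$
be its $M$-point ensemble, and put
\[
 S_j=Z(F_j)-\sum_{\pi_M(x)=0}F_j(x)-\beta_j.
\]
Then every fixed mixed moment of the $S_j$ and $\overline{S_j}$ differs by
$O(\eps)$ from the corresponding moment of $\xi$. The same holds with $o(1)$
in place of $O(\eps)$.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. If $n=N+o(N)$, then
$(\lambda_N,n)$ has Szeg\H{o} form with error $o(1)$. Indeed, by
\eqref{eq:norms} and \eqref{eq:ratio}, the top $J$ terms of the kernel
converge to those of the geometric series in \eqref{eq:szego}, and the other
terms contribute $O(2^{-J})$. In particular,
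\begin{equation}\label{eq:oldclt}
 \mathcal Y_j:=Y(F_j)-\E Y(F_j)\Longrightarrow\xi_j
\end{equation}
jointly in $j$ and with all moments. This recovers the known equilibrium
limit \cite{RV,AHM}.

\section{Screening and fluctuations for one batch}\label{sec:results}

In all three theorems, the droplet is regular analytic and $N$ is large. We
put $M_*=\sqrt N\log^2N$.

\begin{theorem}[Perfect screening]\label{thm:screening}
Let $N^{-1/100}\le\eps\le(\log N)^{-21}$. There is a deterministic set
$\mathcal E_N(\eps)\subset[1,M_*]$ of at most $\eps^{-30}$ integers such
that, for every polynomial $p$ and every $M\le t_0N/2$ outside
$\mathcal E_N(\eps)$,
\begin{equation}\label{eq:screening}
 \Var\bigl(Y(p)+\E[Z(p)\mid Y]\bigr)=\Var\mathcal R_p(Y)\le C_p\,\eps.
\end{equation}
If $M_*<M\le t_0N/2$, then moreover $\E|\mathcal R_p(Y)|^2\le C_pN^{-8}$.
\end{theorem}

The choice $\eps=(\log N)^{-21}$ excludes at most $(\log N)^{630}$ batch
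sizes. We have not optimized the exponents. For radial $Q$, rotation
invariance gives $\E\mathcal R_p=0$, so the remainder itself tends to zero.

\begin{theorem}[Fluctuation law]\label{thm:clt}
Let $\eps=\eps_N$ be as in Theorem~\ref{thm:screening}, and let $M=M_N$
satisfy $M/N\to0$ and $M\notin\mathcal E_N(\eps_N)$. Put
$\mathcal Z_j=Z(F_j)-\E Z(F_j)$. The following limits hold in the sense of
finite-dimensional distributions.
\begin{enumerate}
\item[(i)] The conditional law of $(\mathcal Y_j+\mathcal Z_j)_{j\ge1}$ given
$Y$ converges in probability to the law of $\xi$.
\item[(ii)] With $\xi'$ an independent copy of $\xi$,
\[
 (\mathcal Y_j,\mathcal Z_j)_{j\ge1}\Longrightarrow(\xi_j,\ \xi_j'-\xi_j)_{j\ge1}.
\]
\end{enumerate}
In addition, for every fixed $j$,
\begin{equation}\label{eq:doubling}
 \Var\E[\mathcal Z_j\mid Y]\to j,\qquad
 \E\Var(\mathcal Z_j\mid Y)\to j,\qquad \Var\mathcal Z_j\to2j.
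\end{equation}
\end{theorem}

Thus the structure factor $M^{-1}\Var Z(F_j)$ is asymptotically twice the CUE
value $j/M$ on every regular analytic droplet. One half is inherited from the
frozen spectrum, and the other half is produced by sampling the batch.

\begin{remark}[Random batch size]
Suppose $M$ is a Poisson variable of mean $m$, independent of $Y$, with
$(\log N)^{1260}\ll m\ll N$. Each value of $M$ has probability $O(m^{-1/2})$,
so $M$ avoids $\mathcal E_N((\log N)^{-21})$ with probability tending to one.
Statements (i) and (ii), with centering conditional on $M$, then hold for
every such sequence of means.
\end{remark}

The last theorem has no exceptional sizes. As in \cite{Alekseev}, let
$\Theta_D(z)=\arg\varphi(\zeta)$, where $\zeta$ is a point of $\partial D$
closest to $z$.

\begin{theorem}[Rigidity of the projected angles]\label{thm:rigidity}
There is a set of frozen spectra of probability at least $1-N^{-20}$ such
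that, for every $Y$ in this set and every $1\le M\le M_*$,
\[
 \PP\Bigl(\sup_J\Bigl|\#\{z\in Z:\Theta_D(z)\in J\}-\frac{M|J|}{2\pi}\Bigr|
 >C\log^8N\Bigm|Y\Bigr)\le N^{-20},
\]
where $J$ ranges over all arcs. In particular, every arc count has variance
$O(\log^{16}N)$ under the joint law of $Y$ and $Z$.
\end{theorem}

For these batch sizes, the variance of an arc count is therefore negligible
compared with its mean as soon as the mean is much larger than $\log^{16}N$.

\section{Proof of Theorem~\ref{thm:rigidity}}\label{sec:rigidity}

We bound the potential of the frozen spectrum from both sides, and then do
the same for the batch. These estimates are also the starting point of
Section~\ref{sec:proof}.

\subsection{Regular frozen spectra}
Let $D^+=\{z:\dist(z,D)\le N^{-1/2}\log N\}$. We call $Y$ \emph{regular} if
$Y\subset D^+$, if $X_Y\le C_0\log N$ on $\CC$, and if
\begin{equation}\label{eq:lower}
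 X_Y(w)\ge-C_0\log N\qquad\text{whenever }w\notin D_{1-t_0/2}
 \text{ and }\dist(w,Y)\ge2N^{-2}.
\end{equation}

\begin{lemma}\label{lem:regular}
For a sufficiently large constant $C_0$, the spectrum $Y$ is regular with
probability at least $1-N^{-20}$.
\end{lemma}
\begin{proof}
By \eqref{eq:confine}, the expected number of points outside $D^+$ is smaller
than any power of $1/N$. Formula \eqref{eq:products} with $m=1$ gives
$\E\|q_Y\|^2=(N+1)h_N$. Markov's inequality, (E2), and \eqref{eq:norms} give
the upper bound on $X_Y$, as in \cite{Alekseev}.

For the lower bound, take $w\notin D_{1-3t_0/4}$ with $|w|\le R+1$. Let
$n\le N-1$ be the largest integer with $w\notin D_{n/N}$. Then
$\widehat Q_{(n+1)/N}(w)=\widehat Q_1(w)$, and $\widehat Q_t(w)$ is Lipschitz
in $t$. Hence (E3) gives
$K_N(w,w)\ge|\phi_n(w)|^2\ge c\sqrt N e^{2N\widehat Q_1(w)}$. By
\eqref{eq:negative} and \eqref{eq:norms},
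\[
 \E\bigl[e^{-X_Y(w)};\ \dist(w,Y)\ge N^{-2}\bigr]\le CN^4.
\]
Apply Markov's inequality at the $O(N^8)$ points of a grid of mesh $N^{-4}$.
Since $|\nabla X_Y|\le CN^3$ at distance at least $N^{-2}$ from $Y$, this
proves \eqref{eq:lower} for $|w|\le R$ with the required probability. For
$|w|\ge R$, use the minimum principle for the bounded harmonic function $X_Y$.
\end{proof}

\subsection{Polynomial norms in the frozen field}
We enlarge the droplet slightly. Put
\[
 \eta=N^{-1/2}\log^3N,\qquad \alpha=\log^7N,\qquad
 \Omega=D\cup\{|\varphi|\le1+\eta\}.
\]
The exterior map of $\Omega$ is $\psi=\varphi/(1+\eta)$, and its capacity is
$\rho=r(1+\eta)$. Let $G=\log|\psi|$ outside $\Omega$ and $G=0$ on $\Omega$.
The polynomials $\Phi_k=(1+\eta)^{-k}F_k$ have leading coefficient $\rho^{-k}$
and satisfy
\begin{equation}\label{eq:Phi}
 |\Phi_k-\psi^k|\le C\vartheta^k\ \text{ outside }D,\qquad
 \sup_\Omega|\Phi_k|\le1+C\vartheta^k.
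\end{equation}
We normalize the squared norms by setting $\kappa_k=\rho^{-2k}h_k^Y$.

\begin{lemma}\label{lem:norms}
Let $Y$ be regular and $\deg P\le2M_*$. Then
\begin{gather}
 \|P\|_Y^2\le(1+N^{-30})\int_\Omega|P|^2d\nu_Y,\label{eq:inside}\\
 e^{-\alpha}\sup_\Omega|P|^2\le\|P\|_Y^2\le e^\alpha\sup_\Omega|P|^2.
 \label{eq:BM}
\end{gather}
For $k\le2M_*$ and $w\in\CC$,
\begin{equation}\label{eq:apriori}
 |\log\kappa_k|\le2\alpha,\qquad
 e^{-2\alpha}\le e^{-2kG(w)}K^Y_{k+1}(w,w)\le e^\alpha.
\end{equation}
\end{lemma}
\begin{proof}
Let $f=q_YP$ and $t=1+2M_*/N$. By (E1), the complement of $\Omega$ lies at
distance at least $c\eta$ from $D_t$. So \eqref{eq:confine} gives
\eqref{eq:inside}. The upper bound in \eqref{eq:BM} follows, because
$\nu_Y(\Omega)\le CN^{C_0}$. By (E2), the product of $|P|^2$ and the density
of $\nu_Y$ is at most $CN\|P\|_Y^2$. On $\partial\Omega$ this density is at
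least $N^{-C_0}e^{-CN\eta^2}\ge e^{-C\log^6N}$. The maximum principle gives
the lower bound in \eqref{eq:BM}.

The monic polynomial $\pi_k$ satisfies $\sup_\Omega|\pi_k|\ge\rho^k$, and its
norm is at most that of $\rho^k\Phi_k$. This bounds $\kappa_k$. The upper
bound on the kernel follows from \eqref{eq:extremal}, \eqref{eq:BM}, and the
Bernstein--Walsh inequality $|P|\le e^{kG}\sup_\Omega|P|$ for $\deg P\le k$.
For the lower bound, test \eqref{eq:extremal} with $1$ if $w\in\Omega$. If
$w\notin\Omega$, test with $\Phi_k$ when $C\vartheta^k\le1/2$. For the finitely
many other $k$, use $(z-z_*)^k$ with $z_*$ a fixed interior point of $D$.
\end{proof}

\subsection{The potential of the batch}
Put $H_Z=\log|q_Z|^2-2M(\log\rho+G)$.

\begin{lemma}\label{lem:batch}
Let $Y$ be regular and $1\le M\le M_*$. With conditional probability at least
$1-N^{-20}$, we have $Z\subset\Omega$ and
\begin{equation}\label{eq:HZ}
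 |H_Z(w)|\le C\alpha\qquad\text{whenever }\dist(w,Z)\ge2N^{-2}.
\end{equation}
Moreover, for each fixed $j\ge1$,
\begin{equation}\label{eq:polylog}
 \Bigl|Y(F_j)-N\int F_j\,d\mu\Bigr|\le C\log N,\qquad
 \E\bigl[|Z(F_j)|^2\mid Y\bigr]\le C\alpha^2.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:inside}, the expected number of points of $Z$ outside $\Omega$
is at most $MN^{-30}$. For $|w|\le R+1$, Lemma~\ref{lem:identities} and
\eqref{eq:apriori} give
\[
 \E[e^{H_Z(w)}\mid Y]\le e^{3\alpha},\qquad
 \E\bigl[e^{-H_Z(w)};\ \dist(w,Z)\ge N^{-2}\mid Y\bigr]\le CN^4e^{4\alpha}.
\]
The grid argument of Lemma~\ref{lem:regular} now gives \eqref{eq:HZ}.

By \eqref{eq:faber},
$H_Z=-2\operatorname{Re}\sum_jZ(F_j)/(j\varphi^j)$ near infinity. Taking
Fourier coefficients on a fixed level curve of $|\varphi|$ shows that
$|Z(F_j)|\le C\alpha$ on the above event. Its complement is handled by
\eqref{eq:crude} and the Cauchy--Schwarz inequality. The same Fourier argument
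applied to $X_Y$ gives the bound for $Y(F_j)$.
\end{proof}

\subsection{Counting points in arcs}
We work on the event of Lemma~\ref{lem:batch}. Let $\omega_\Omega$ be the
exterior harmonic measure of $\Omega$ and $\nabla^2$ the Euclidean Laplacian.
Then $\nabla^2H_Z=4\pi(\sum_{z\in Z}\delta_z-M\omega_\Omega)$. The disks
excluded in \eqref{eq:HZ} have total area $O(MN^{-4})$, and $H_Z$ has $L^2$
norm $O(M)$ on $\{|w|\le R\}$. If $f$ is smooth and constant for $|w|\ge R$,
it follows that
\begin{equation}\label{eq:green}
 \Bigl|Z(f)-M\int f\,d\omega_\Omega\Bigr|
 \le C\alpha\|\nabla^2f\|_{L^1}+CM^{3/2}N^{-2}\|\nabla^2f\|_\infty.
\end{equation}

In a fixed collar of $\partial D$, use the coordinates $\theta=\Theta_D$ and
$x$, the signed distance to $\partial D$. Put $\sigma=(x^2+M^{-2})^{1/2}$.
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to
$1$ on $[1,\infty)$. For $J=[\theta_1,\theta_2]$, define
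\[
 f_\pm=\sum_{k\in\mathbb Z}\Bigl[
 \chi\Bigl(\frac{\theta+2\pi k-\theta_1}{\sigma}\pm1\Bigr)
 -\chi\Bigl(\frac{\theta+2\pi k-\theta_2}{\sigma}\mp1\Bigr)\Bigr].
\]
With a fixed cutoff, interpolate $f_+$ to $1$ and $f_-$ to $0$ outside the
collar. Then $f_-\le\mathbf1_{\{\Theta_D\in J\}}\le f_+$ on $\CC$.

Apart from bounded terms produced by the cutoff, the derivatives of $f_\pm$
of order one and two are $O(\sigma^{-2})$ and vanish at angular distance more
than $2\sigma$ from $\theta_1$ and $\theta_2$. Hence
$\|\nabla^2f_\pm\|_{L^1}\le C\log(2M)$ and
$\|\nabla^2f_\pm\|_\infty\le CM^2$. The right side of \eqref{eq:green} is
therefore $O(\log^8N)$.

On $\partial\Omega$, both $x$ and $\Theta_D-\arg\varphi$ are $O(\eta)$. Thus
$\int f_\pm\,d\omega_\Omega=|J|/(2\pi)+O(\eta+1/M)$. Since $M\eta\le\log^5N$,
the discrepancy bound follows. The variance bound follows because each count
is at most $M$. \qed

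\section{Proof of Theorems~\ref{thm:screening} and \ref{thm:clt}}
\label{sec:proof}

We first treat $M\le M_*$. The normalized norms $\kappa_k$ are almost
decreasing and vary little in total, so they are almost constant around most
$M$ (Section~\ref{sec:exceptional}). This forces the top orthogonal
polynomials to share one Szeg\H{o} function (Section~\ref{sec:szego}). We show
that its modulus, multiplied by $|q_Y|$, is local (Section~\ref{sec:local}),
and average it along the boundary (Section~\ref{sec:average}). Larger batches
are treated by interpolation in Section~\ref{sec:large}.

We use the scales
\[
 \ell=\eps^3,\qquad L=\lceil\eps^{-11}\rceil,\qquad \delta=\eps^{12},\qquad
 W=\lceil\eps^{-13}\rceil,\qquad \tau=\eps^{14}.
\]
The assumptions on $\eps$ give $\alpha\le\eps^{-1/3}$, $\eta\le\eps$, and
$5W\le M_*$.

\subsection{The exceptional batch sizes}\label{sec:exceptional}
Let $Y$ be regular. If $j\ge W$ and $j+\deg P\le2M_*$, then \eqref{eq:Phi}
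and \eqref{eq:inside} give
\begin{equation}\label{eq:contract}
 \|\Phi_jP\|_Y^2\le(1+N^{-29})\|P\|_Y^2.
\end{equation}
The polynomial $\rho^j\Phi_j\pi_k$ is monic of degree $k+j$. Hence
\begin{equation}\label{eq:monotone}
 \kappa_{k+j}\le(1+N^{-29})\kappa_k\qquad(j\ge W,\ k+j\le2M_*).
\end{equation}
For $5W\le M\le M_*$, put $d_M=\log(\kappa_{M-5W}/\kappa_{M+5W})$. Then
$d_M\ge-N^{-29}$. The sum over $M$ telescopes, so \eqref{eq:apriori} gives
$\sum_M|d_M|\le CW\alpha$.

Let $\mathcal E_N(\eps)$ consist of all $M<5W$ and of those $M\in[5W,M_*]$
for which
\[
 \E\bigl[|d_M|;\ Y\text{ regular}\bigr]>\eps^{16}.
\]
It has at most $CW\alpha\eps^{-16}\le\eps^{-30}$ elements.

Until the end of Section~\ref{sec:average}, fix $M\le M_*$ outside this set.
Let $\mathcal G$ be the set of regular $Y$ with $d_M\le\tau$. Markov's
inequality gives $\PP(\mathcal G)\ge1-2\eps^2$. By \eqref{eq:monotone},
\begin{equation}\label{eq:flat}
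 \kappa_k/\kappa_M=1+O(\tau)\qquad(Y\in\mathcal G,\ |k-M|\le4W).
\end{equation}

\subsection{A Szeg\H{o} function for the frozen weight}\label{sec:szego}
Let $P_k$ be orthonormal for $\nu_Y$, and put $g_k=P_k/\psi^k$. These
functions are holomorphic outside $\Omega$, including at infinity.

\begin{lemma}\label{lem:szego}
Let $Y\in\mathcal G$. On $\{|\psi|\ge1+\delta\}$, including infinity,
$e^{-3\alpha}\le|g_M|^2\le e^\alpha$. If $w,w'$ are finite points of this set,
$x=\psi(w)\overline{\psi(w')}$, and $|k-M|\le W$, then
\begin{equation}\label{eq:kernel}
 K^Y_{k+1}(w,w')=g_M(w)\overline{g_M(w')}\,x^k
 \Bigl(\frac1{1-x^{-1}}+O\Bigl(\frac{\eps}{1-|x|^{-1}}\Bigr)\Bigr).
\end{equation}
In particular, $(\nu_Y,M)$ has Szeg\H{o} form with error $O(\eps)$, uniformly
on $\mathcal G$.
\end{lemma}
\begin{proof}
Fix $w$ with $|\psi(w)|\ge1+\delta$, and evaluate all functions at $w$. Put
$s_k=|\psi|^{-2k}K^Y_{k+1}(w,w)$. By definition and \eqref{eq:apriori},
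\begin{equation}\label{eq:recursion}
 s_k=|g_k|^2+|\psi|^{-2}s_{k-1},\qquad e^{-2\alpha}\le s_k\le e^\alpha.
\end{equation}
Let $k_0=M-4W$. For $M-3W\le k\le M+4W$, put $j=k-k_0\ge W$. Comparing
leading coefficients gives
$\langle\Phi_jP_{k_0},P_k\rangle_Y=(\kappa_k/\kappa_{k_0})^{1/2}$. By
\eqref{eq:contract} and \eqref{eq:flat},
\[
 \|P_k-\Phi_jP_{k_0}\|_Y^2\le C\tau.
\]
Evaluate this polynomial at $w$, using \eqref{eq:extremal} and
\eqref{eq:Phi}. We obtain
\begin{equation}\label{eq:close}
 |g_k-g_{k_0}|\le C\sqrt{\tau s_k}+\tau|g_{k_0}|.
\end{equation}

Thus $|g_k|^2\le3|g_{k_0}|^2+C\tau s_k$. Insert this in \eqref{eq:recursion}.
Since $\tau=\eps^2\delta$, the term $C\tau s_k$ can be absorbed, and
\[
 s_k\le4|g_{k_0}|^2+(1+\delta)^{-1}s_{k-1}.
\]
For $|k-M|\le2W$, we may iterate $W$ times to get
$s_k\le8\delta^{-1}|g_{k_0}|^2+e^\alpha(1+\delta)^{-W}$. Here
$(1+\delta)^{-W}\le e^{-1/(2\eps)}\le e^{-10\alpha}$, so the last term is at
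most $s_k/2$. Consequently, $s_k\le16\delta^{-1}|g_{k_0}|^2$. Returning to
\eqref{eq:close}, we find
\[
 |g_{k_0}|^2\ge\delta e^{-2\alpha}/16,\qquad
 g_k=g_{k_0}\bigl(1+O(\eps)\bigr)\quad(|k-M|\le2W).
\]
Together with $|g_M|^2\le s_M$, this proves the bounds on $g_M$. They extend
to infinity by continuity.

For $|k-M|\le W$, write
\[
 K^Y_{k+1}(w,w')=\sum_{i=0}^{W-1}g_{k-i}(w)\overline{g_{k-i}(w')}\,x^{k-i}
 +K^Y_{k+1-W}(w,w').
\]
The last term has modulus at most $e^\alpha|x|^{k-W}$, which is smaller than
$\eps|g_M(w)g_M(w')x^k|$. Summing the geometric series gives
\eqref{eq:kernel}. Finally, \eqref{eq:szego} follows from \eqref{eq:flat},
\eqref{eq:kernel}, and $\eta\le\eps$.
\end{proof}

For $Y\in\mathcal G$, define
\begin{equation}\label{eq:Lambda}
 \Lambda_Y=X_Y+\log|g_M|^2
 =\log|q_Y\pi_M|^2-2NU-2M\log|r\varphi|-\log\kappa_M.
\end{equation}
This function is harmonic on $\{|\psi|\ge1+\delta\}$, including infinity, and
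$|\Lambda_Y|\le4\alpha$ there. Since $L\le W$ and $L\delta\le2\eps$, formula
\eqref{eq:kernel} shows that
\begin{equation}\label{eq:variational}
 X_Y(w)+\log K^Y_{k+1}(w,w)=\Lambda_Y(w)+c_*+O(\eps)
 \qquad(|\psi(w)|=1+\delta,\ M\le k\le M+L).
\end{equation}
The constant $c_*=2M\log(1+\delta)-\log(1-(1+\delta)^{-2})$ does not depend
on $Y$. Thus the boundary values of $\Lambda_Y$ are given by an extremal
problem, and raising the degree by $L$ hardly changes them.

\subsection{Locality}\label{sec:local}
We spend these $L$ extra degrees on cutting off the distant frozen points.
For an angle $\theta$, let $\zeta_\theta=\psi^{-1}(e^{i\theta})$ and
$w_\theta=\psi^{-1}((1+\delta)e^{i\theta})$. Open disks are denoted by
$B(\zeta,s)$.

\begin{lemma}[Locality]\label{lem:local}
If $Y,Y'\in\mathcal G$ have the same points in $B(\zeta_\theta,\ell)$, then
$|\Lambda_Y(w_\theta)-\Lambda_{Y'}(w_\theta)|\le C\eps$.
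\end{lemma}
\begin{proof}
Write $\zeta=\zeta_\theta$, $w=w_\theta$, and $B=B(\zeta,\eps^5)$. Note that
$|w-\zeta|\le C\delta$, so $w\in B$.

We first compare the two weights on $B$. After common zeros are cancelled,
$X_Y-X_{Y'}=\log|q_Y/q_{Y'}|^2$ is harmonic in $B(\zeta,\ell)$. The disks of
radius $2N^{-2}$ about the points of $Y\cup Y'$ have total diameter at most
$8/N<\ell/2$. Some circle about $\zeta$ with radius in $(\ell/2,\ell)$
therefore avoids them. By regularity, $|X_Y-X_{Y'}|\le2C_0\log N$ on this
circle, and hence inside it. The gradient estimate for harmonic functions
bounds the oscillation on $B$ by $C\eps^2\log N\le\eps$. With
$b=X_{Y'}(w)-X_Y(w)$, we obtain
\begin{equation}\label{eq:compare}
 d\nu_{Y'}\le e^{b+\eps}d\nu_Y\ \text{ on }B,\qquad |b|\le2C_0\log N.
\end{equation}

Next we construct a polynomial $T$ of degree at most $L$ such that
\begin{equation}\label{eq:peak}
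 |T|\le1+\eps\ \text{ on }\Omega,\qquad
 |T|\le e^{-2\alpha}\ \text{ on }\Omega\setminus B,\qquad |T(w)|\ge1-C\eps.
\end{equation}
There is a fixed $a>0$ such that $\Omega$ has an exterior tangent disk of
radius $2a$ at every boundary point. Let $z_0=\zeta+a\mathbf n$, where
$\mathbf n$ is the outer unit normal at $\zeta$. Then
\[
 |z-z_0|^2\ge a^2+\tfrac12|z-\zeta|^2\qquad(z\in\Omega).
\]
The function $S(z)=a/(z_0-z)$ is holomorphic and bounded by $2$ on the
$a/2$-neighborhood of $D$. Truncating the Faber series of $S^j$ at degree $L$
gives a polynomial $T$ with $|T-S^j|\le C2^je^{-cL}$ on a smaller fixed
neighborhood of $D$, which contains $\Omega$ and $w$. Take
$j=\lfloor c'L\rfloor$ with $c'>0$ so small that this error is exponentially
small in $L$. On $\Omega$ we have $|S|\le1$. On $\Omega\setminus B$ we have
$|S|^j\le e^{-cL\eps^{10}}\le e^{-c/\eps}\le e^{-3\alpha}$. Finally,
$|S(w)|^j\ge1-CL\delta$. This proves \eqref{eq:peak}.

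Now let $\deg P\le M$. By \eqref{eq:inside}, \eqref{eq:BM},
\eqref{eq:compare}, and \eqref{eq:peak},
\[
 \|PT\|_{Y'}^2\le(1+C\eps)e^b\|P\|_Y^2
 +2e^{-4\alpha}\nu_{Y'}(\Omega)\sup_\Omega|P|^2
 \le(1+C\eps)e^b\|P\|_Y^2.
\]
In the last step, the second term is at most $2e^{-2\alpha}\|P\|_Y^2$, and
$2e^{-2\alpha}\le\eps e^b$. The extremal property \eqref{eq:extremal} gives
\[
 X_{Y'}(w)+\log K^{Y'}_{M+L+1}(w,w)\ge X_Y(w)+\log K^Y_{M+1}(w,w)-C\eps.
\]
By \eqref{eq:variational}, $\Lambda_{Y'}(w)\ge\Lambda_Y(w)-C\eps$. Exchanging
$Y$ and $Y'$ completes the proof.
\end{proof}

\subsection{Averaging along the boundary}\label{sec:average}
We now prove \eqref{eq:screening} for $M\le M_*$. The remainder vanishes for
constant $p$, so it suffices to take $p=F_j$ with $j\ge1$. Up to a
deterministic constant, $\mathcal R_{F_j}$ equals
\[
 \mathcal T=Y(F_j)-N\int F_j\,d\mu+\E[Z(F_j)\mid Y].
\]
On $\mathcal G$, formulas \eqref{eq:faber} and \eqref{eq:Lambda} give
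\[
 \Lambda_Y=-\log\kappa_M-2\operatorname{Re}\sum_{k\ge1}\frac{v_k}{k\varphi^k},
 \qquad v_k=Y(F_k)-N\int F_k\,d\mu+\sum_{\pi_M(x)=0}F_k(x).
\]
Lemma~\ref{lem:szego} and Proposition~\ref{prop:gauss} give
$\mathcal T=v_j+\beta_j+O(\eps)$. Extracting the Fourier coefficient, we find
that on $\mathcal G$
\begin{equation}\label{eq:fourier}
 \mathcal T=\beta_j-c_j\int_0^{2\pi}\Lambda_Y(w_\theta)e^{ij\theta}d\theta
 +O(\eps),\qquad c_j=\frac{j(1+\eta)^j(1+\delta)^j}{2\pi}.
\end{equation}

Divide the circle into $\lceil1/\ell\rceil$ equal arcs. Let $I_m$ be the part
of the integral in \eqref{eq:fourier} over the $m$th arc. Choose a disk $B_m$
of radius $C\ell$ that contains $B(\zeta_\theta,\ell)$ for all $\theta$ in
this arc. These disks have bounded overlap. Define
\[
 \widetilde I_m=
 \frac{\E[I_m\mathbf1_{\mathcal G}\mid Y\cap B_m]}{\PP(\mathcal G\mid Y\cap B_m)},
\]
with $0/0=0$. This is a function of $Y\cap B_m$, bounded by $C\alpha\ell$. It
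is an average of $I_m(Y')$ over spectra $Y'\in\mathcal G$ that agree with $Y$
in $B_m$. By Lemma~\ref{lem:local}, $|I_m-\widetilde I_m|\le C\eps\ell$ almost
surely on $\mathcal G$. Hence
$\widetilde{\mathcal T}=\beta_j-c_j\sum_m\widetilde I_m$ satisfies
$|\widetilde{\mathcal T}|\le C\alpha$ everywhere and
$|\mathcal T-\widetilde{\mathcal T}|\le C\eps$ on $\mathcal G$.

A determinantal process with a Hermitian kernel is negatively associated
\cite{Ghosh,Lyons}. By \cite[Theorem~2.5 and Corollary~2.6]{PDL}, bounded
functions of the points in disjoint bounded sets $B,B'$ therefore satisfy
\begin{equation}\label{eq:cov}
 \bigl|\Cov\bigl(f(Y\cap B),g(Y\cap B')\bigr)\bigr|
 \le16\|f\|_\infty\|g\|_\infty\iint_{B\times B'}|K_N|^2d\lambda_Nd\lambda_N.
\end{equation}
No pointwise decay of $K_N$ is needed. Multiplication by $z$ takes only
$\phi_{N-1}$ out of the span of $\phi_0,\ldots,\phi_{N-1}$, so
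\[
 \frac12\iint|z-w|^2|K_N(z,w)|^2d\lambda_Nd\lambda_N
 =\Var\sum_{y\in Y}y=\frac{h_N}{h_{N-1}}\le C.
\]

Let $s=\eps^2$. There are $O(s/\ell^2)$ pairs of disks at distance at most
$s$, and each has covariance $O(\alpha^2\ell^2)$. For the other pairs, use
\eqref{eq:cov}, bounded overlap, and the last display. This gives
\[
 \Var\widetilde{\mathcal T}\le C\alpha^2\Bigl(s+\frac{\ell^2}{s^2}\Bigr)
 \le C\alpha^2\eps^2.
\]

It remains to treat the complement of $\mathcal G$. For regular $Y$, we have
$|\mathcal T|\le C\alpha$ by \eqref{eq:polylog}. For the other spectra, use
\eqref{eq:crude}, Lemma~\ref{lem:regular}, and the Cauchy--Schwarz
inequality. We obtain
\[
 \E|\mathcal T-\widetilde{\mathcal T}|^2\le C(\eps^2+\alpha^2\eps^2+N^{-8}).
\]
Since $\alpha^2\le1/\eps$, we conclude that $\Var\mathcal T\le C\eps$.

\subsection{Large batches}\label{sec:large}
Let $M_*<M\le t_0N/2$. Write $\mathcal I_Yf$ for the polynomial of degree
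less than $N$ that agrees with $f$ on $Y$. For $n\ge N$, expand
$\mathcal I_Y\phi_n=\sum_{k<N}x_k\phi_k$. By Cramer's rule, $x_k$ is a ratio
of determinants. The denominator is $\det[\phi_i(y)]_{i<N,\,y\in Y}$, and the
numerator has $\phi_k$ replaced by $\phi_n$. The squared modulus of the
denominator cancels against the density of $Y$. By Andr\'eief's identity and
Hadamard's inequality,
\[
 \E\bigl[\|\mathcal I_Y\phi_n\|^2;\ Y\subset D^+\bigr]
 \le N\int_{D^+}|\phi_n|^2d\lambda_N.
\]
For $n\ge N+M_*/2$, the set $D^+$ lies in $D_{n/N}$ at distance more than
$N^{-1/2}\log N$ from its boundary. By (E4) and Markov's inequality, there is
an event $\mathcal G'$ of probability at least $1-N^{-20}$ on which
\begin{equation}\label{eq:interp}
 \|\mathcal I_Y\phi_n\|\le N^{-10}\qquad(N+M_*/2\le n\le(1+t_0)N).
\end{equation}

Let $f_n$ be the polynomial of degree less than $N+M$ and of least norm that
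agrees with $\phi_n$ on $Y$. Then $\|f_n\|\le\|\mathcal I_Y\phi_n\|$. The
identity of \cite[Proposition~5.2]{Alekseev} states that
$\mathcal R_p=\sum_i[(1-\Pi)(p\,l_i)](y_i)$. Here $\Pi$ is the orthogonal
projection onto degrees less than $N+M$, and $l_i$ is the polynomial of least
norm in its range with $l_i(y_k)=\delta_{ik}$. Since
$f_n=\sum_i\phi_n(y_i)l_i$, this reads
\[
 \mathcal R_p(Y)=\sum_{n=N+M}^{N+M+\deg p-1}\langle pf_n,\phi_n\rangle.
\]
By \eqref{eq:confine}, $\|p\phi_n\|\le C$. Thus $|\mathcal R_p|\le CN^{-10}$
on $\mathcal G'$. Using \eqref{eq:crude} on the complement gives
$\E|\mathcal R_p|^2\le CN^{-8}$. This completes the proof of
Theorem~\ref{thm:screening}.

Suppose now that also $M/N\to0$. We check that $(\nu_Y,M)$ has Szeg\H{o} form
with error $o(1)$, uniformly on $\mathcal G'$. Let $n=N+k$ with
$M_*/2\le k\le2M$. The polynomial $p_n-\mathcal I_Yp_n$ is monic and divisible
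by $q_Y$. Minimality of $\pi_k$ and \eqref{eq:interp} give
\[
 \|q_Y\pi_k-p_n\|^2=\|q_Y\pi_k\|^2-h_n\le N^{-20}h_n.
\]
By \eqref{eq:extremal} and \eqref{eq:ratio}, it follows that
\[
 e^{-2N\gamma}h_k^Y=h_n\bigl(1+O(N^{-20})\bigr),\qquad
 e^{N\gamma}q_YP_k=\phi_n\bigl(1+O(N^{-10})\bigr)\quad\text{on }\{|w|\ge R\}.
\]
So the norm ratios and the top terms of the kernel have their equilibrium
limits. The lower terms are controlled by
$e^{2N\gamma}|q_Y(w)|^2K^Y_k(w,w)\le K_{N+k}(w,w)$. The geometric series
argument preceding \eqref{eq:oldclt} now gives \eqref{eq:szego}.

\subsection{Combining the estimates}
Let $M$ be as in Theorem~\ref{thm:clt}. We use $\mathcal G$ when $M\le M_*$
and $\mathcal G'$ otherwise. The probability of this event tends to one, and
on it $(\nu_Y,M)$ has Szeg\H{o} form with error $o(1)$, uniformly in $Y$. By
Proposition~\ref{prop:gauss}, all conditional mixed moments of
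$\mathcal Z_j-\E[\mathcal Z_j\mid Y]$ converge uniformly to those of $\xi$.
A Gaussian law is determined by its moments, so the conditional laws converge
as well. Now
\[
 \mathcal Y_j+\mathcal Z_j=\bigl(\mathcal Z_j-\E[\mathcal Z_j\mid Y]\bigr)
 +\bigl(\mathcal R_{F_j}-\E\mathcal R_{F_j}\bigr).
\]
The second term tends to zero in $L^2$ by Theorem~\ref{thm:screening}. This
proves (i). The conditional limit does not depend on $Y$, so (i) and
\eqref{eq:oldclt} imply (ii).

Since $\E[\mathcal Z_j\mid Y]+\mathcal Y_j\to0$ in $L^2$ and
$\Var\mathcal Y_j\to j$, the first limit in \eqref{eq:doubling} holds. On the
above event, $\Var(\mathcal Z_j\mid Y)\to j$ uniformly. By \eqref{eq:polylog}
and \eqref{eq:crude}, the complement contributes
$O(\alpha^2\eps^2+N^{-18})=o(1)$ to its expectation. This is the second limit,
and the third is their sum. \qed

\section{Conclusion}\label{sec:conclusion}

For a regular analytic droplet and all but polylogarithmically many sizes
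$M=o(N)$, a quenched batch behaves as a conductor at the level of
fluctuations. Its conditional mean cancels the random part of each frozen
polynomial moment, and its own fluctuations supply an independent equilibrium
field. The moments of the enlarged spectrum therefore have the same limiting
variance as before the batch was added.

The computation in \cite{Alekseev} found a structure factor of $2.19$ CUE
units, of which $0.87$ came from the conditional mean and $1.32$ from the
conditional variance. Theorem~\ref{thm:clt} gives $2$, $1$, and $1$ for Faber
modes. The computed values concern the projected modes $e^{ij\Theta_D}$, which
are not harmonic inside the droplet, so exact agreement should not be
expected. Their limit law requires information on the new points that remain
in the interior, and it is not determined here.

Three further questions remain. We do not know whether
Theorem~\ref{thm:clt} holds for every $M\to\infty$ with $M=o(N)$. Apart from
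the smallest sizes, the exceptional set enters only through
\eqref{eq:flat}. We have not identified the deterministic shift
$\E\mathcal R_p$ for nonradial potentials and $M\le M_*$. Finally, one expects
successive batches to produce independent exterior fields. To prove this by
the present method, one would need a substitute for \eqref{eq:cov}, since
$Y\cup Z$ is not known to be negatively associated.

\appendix
\section{Gaussian moments from the exterior kernel}\label{app:gauss}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Put $\Xi=q_Z/\pi_M$. This function is holomorphic on $\{|w|\ge R\}$ and equals
$1$ at infinity. Take $|w_i|=|w_i'|=R+i$ for $1\le i\le m$, so that the
Vandermonde determinants in \eqref{eq:products} are bounded away from zero.
Write $u_i=\varphi(w_i)$ and $u_i'=\varphi(w_i')$. Insert \eqref{eq:szego} in
\eqref{eq:products} and use Cauchy's determinant
\[
 \det\Bigl[\frac1{u_i\overline{u_k'}-1}\Bigr]
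 =\frac{V(\mathbf u)\overline{V(\mathbf u')}}{\prod_{i,k}(u_i\overline{u_k'}-1)}.
\]
The result is
\begin{equation}\label{eq:moments}
\begin{split}
 \E\prod_{i=1}^m\Xi(w_i)\overline{\Xi(w_i')}
 ={}&\prod_{i<k}\frac{r(u_k-u_i)}{w_k-w_i}\;
 \overline{\prod_{i<k}\frac{r(u_k'-u_i')}{w_k'-w_i'}}\\
 &\times\prod_{i,k}\Bigl(1-\frac1{u_i\overline{u_k'}}\Bigr)^{-1}+O(\eps).
\end{split}
\end{equation}

Define the Gaussian holomorphic function
$\Gamma=-\sum_j\xi_j/(j\varphi^j)$. By \eqref{eq:xi},
\[
 \E\,\Gamma(w)\Gamma(w')=\log\frac{r(\varphi(w)-\varphi(w'))}{w-w'},\qquad
 \E\,\Gamma(w)\overline{\Gamma(w')}
 =-\log\Bigl(1-\frac1{\varphi(w)\overline{\varphi(w')}}\Bigr).
\]
In particular, $\E\,\Gamma^2=\log(r\varphi')$. The main term of
\eqref{eq:moments} is therefore the corresponding moment of
$\Xi_\infty=e^\Gamma/\sqrt{r\varphi'}$.

Both moments are holomorphic in the $w_i$ and antiholomorphic in the $w_i'$,
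up to infinity. Cauchy's formula on the chosen circles shows that every fixed
mixed moment of the Laurent coefficients of $\Xi$ is within $O(\eps)$ of that
for $\Xi_\infty$. Moments with unequal numbers of conjugated and unconjugated
factors are included, since the constant coefficient is $1$.

Define $\beta_j$ by $\frac12\log(r\varphi')=\sum_j\beta_j/(j\varphi^j)$. By
\eqref{eq:faber}, near infinity,
\[
 \log\bigl(\Xi\sqrt{r\varphi'}\bigr)=-\sum_{j\ge1}\frac{S_j}{j\varphi^j},\qquad
 \log\bigl(\Xi_\infty\sqrt{r\varphi'}\bigr)=-\sum_{j\ge1}\frac{\xi_j}{j\varphi^j}.
\]
Thus $S_j$ is a fixed polynomial in finitely many Laurent coefficients of
$\Xi$, and $\xi_j$ is the same polynomial in those of $\Xi_\infty$. This
proves the assertion. The argument is unchanged for error $o(1)$.
\end{proof}

\end{document}
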